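# Gradual changes can be easier to find than abrupt ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change point problems in which nothing is known about the features that change, and the size $\Delta$ of a change is the Wasserstein distance between the initial and final distributions. Detecting an *abrupt* change of given size requires exponentially many observations in the dimension. We show that a *gradual* change, in which mass moves along straight lines, can be detected and localized at dimension-free rates. Among separable Banach spaces, this is possible exactly in the superreflexive ones. We also obtain the minimax rates in Hilbert and $L_p$ spaces. For a linear change in an infinite-dimensional Hilbert space, detection takes $T\asymp\Delta^{-4}$ observations and the optimal localization error is of order $(T\Delta^4)^{-1/5}$.

## 1 Introduction

Change point detection (CPD) asks whether the distribution of observations $Y_{1,T},\dots,Y_{T,T}$ varies with time, and when the variation begins. Gradual changes are usually regarded as harder than abrupt ones, because their signal is weakest at the time one wants to estimate.

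Vogt and Dette (2015) localize gradual changes in a prescribed family of features. Nie and Nicolae (2021) replace the family by a kernel, so that data from a general space can be handled without knowing which features change. Both assume that each observation is close to a trajectory moving at bounded speed. Both also assume that the chosen features or kernel register the change, at a given polynomial order. The guarantees therefore do not say whether every large movement of the data will be found.

We ask whether gradual movement can by itself force a visible signal, and in which spaces it does so. We consider the simplest trajectories, straight lines, with an arbitrary joint distribution of starting points and velocities. There are three findings.

1. In a Hilbert space, a single rank-one kernel detects every such change of size $\Delta$ from $O(\Delta^{-4})$ observations. No sample size suffices if the same pairs of distributions are joined by a jump.
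2. A separable Banach space allows uniformly consistent detection, or uniformly consistent localization, if and only if it is superreflexive. Both tasks are thus possible in $L_p$ for $1<p<\infty$, and impossible in $L_1$ and $C[0,1]$.
3. In $L_p$, the minimax rates for both tasks are determined by the convexity exponent $\max(2,p)$.

The upper bounds rest on a short convexity argument. Most of the work lies in the lower bounds, which construct distributions whose points all move a long way while the distribution hardly changes.

## 2 Problem Statement

Let $(\mathcal Y,\|\cdot\|)$ be a real separable Banach space with closed unit ball $B$. A *clock* is a continuous nondecreasing function $w:[0,1]\to[0,1]$ with $w(1)=1$ that vanishes exactly on $[0,\rho^*]$, for some $\rho^*\in[1/4,1/2]$. An example is the linear ramp $w(u)=(u-\rho^*)_+/(1-\rho^*)$.

Let $(X,V)$ be a random pair with $X\in B$ and $X+V\in B$, and let $P_u$ be the law of $X+w(u)V$. We observe $Y_{t,T}\in B$ satisfying

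$$\|Y_{t,T}-X_t-w(t/T)V_t\|\le 1/T,\qquad t=1,\dots,T, \tag{1}$$

where the triples $(X_t,V_t,Y_{t,T})$ are independent and each $(X_t,V_t)$ is distributed as $(X,V)$. Only one point of each trajectory is seen. For $\Delta\in(0,2]$, let $\mathcal P_T(w,\Delta)$ be the set of data distributions of this form with $W_1(P_0,P_1)\ge\Delta$, where $W_1$ is the Wasserstein distance. The two tasks are:

1. (Detection) Test $H_0$, that the data are i.i.d. on $B$, against $\mathcal P_T(w,\Delta)$. The minimax risk over randomized tests is
$$R_T(w,\Delta)=\inf_\psi\Big[\sup_{H_0}\mathbb E\psi+\sup_{\mathcal P_T(w,\Delta)}\mathbb E(1-\psi)\Big].$$
2. (Localization) Estimate $\rho^*$ without knowing $w$ or the law of $(X,V)$.

The time $\rho^*$ is where $P_u$ starts to change. Indeed, some continuous linear functional $g$ has $\mathbb Eg(V)^2>0$, and then $\mathbb Eg(X+sV)^2$ is a nonconstant polynomial in $s$.

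For Lipschitz $w$, model (1) satisfies the local stationarity condition of Nie and Nicolae (2021, Assumption 2), from which the tolerance $1/T$ is taken. It includes monotone location models ($V$ constant) and volatility models ($V$ proportional to $X$) with bounded errors. It also includes displacement interpolation between *any* two distributions on $B$.

**Notations.** $\mathrm{TV}$ is total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For random variables, these refer to their laws. We say that $\mathcal Y$ *contains $\ell_q^n$ uniformly* if for every $n$ there is a linear map $\iota:\mathbb R^n\to\mathcal Y$ with $\frac12\|a\|_q\le\|\iota a\|\le\|a\|_q$. A Banach space is *superreflexive* if and only if it has an equivalent uniformly convex norm (Enflo, 1972). Positive constants $c,C$ may change from line to line, and never depend on $T$, $\Delta$, the level $\alpha$ or the law of $(X,V)$.

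## 3 Methodology

**Existing statistic.** For a rank-one kernel $k(y,y')=f(y)f(y')$, the detection statistic of Nie and Nicolae (2021), evaluated on the time grid, is

$$\widehat{\mathcal D}_T(1)=T^{-2}\max_{l\le T}\Big(S_l-\frac lT S_T\Big)^2,\qquad S_l=\sum_{t\le l}Z_t,\quad Z_t=f(Y_{t,T}).$$

With $M(s)=\mathbb Ef(X+sV)-\mathbb Ef(X)$, their population measure of variation is

$$\mathcal D(u)=\max_{v\le u}\Big(\int_0^vM\circ w-\frac vu\int_0^uM\circ w\Big)^2.$$

**Proposed kernel.** In a Hilbert space, take $f(y)=\|y\|^2$. On the real line this gives the kernel that Nie and Nicolae suggest for volatility models. Here

$$M(s)=2s\,\mathbb E\langle X,V\rangle+s^2\,\mathbb E\|V\|^2,\qquad \mathbb E\|V\|^2\ge\Delta^2.$$

This parabola may take equal values at $s=0$ and $s=1$, so the kernel can miss a jump. But it cannot also be flat in between.

In a general space we take $f(y)=|y|^q$, where $q\ge2$ and $|\cdot|\le\|\cdot\|$ is an equivalent norm such that, for some $c_0>0$,

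$$\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big)\ge c_0\|x-y\|^q\quad\text{for all }x,y\in B. \tag{2}$$

The choice of $f$ depends only on the space.

**Detection.** At level $\alpha\in(0,1)$, reject $H_0$ when

$$T\widehat{\mathcal D}_T(1)>2\log(2/\alpha). \tag{3}$$

**Localization.** The signal $M\circ w$ may fall and then return to zero, so we examine past windows of all lengths. Fix an integer $\ell\ge1$. For each level $j\ge1$ with $\ell_j:=2^{j-1}\ell\le T/4$, cut $\{1,\dots,T\}$ from the left into blocks of $\ell_j$ consecutive indices, discarding any remainder. Let $I_{ij}(\tau)$ be the $i$-th last block of level $j$ contained in $\{1,\dots,\tau\}$. Let $I_0=\{1,\dots,\lfloor T/4\rfloor\}$, and write $\bar Z_I$ for the average of $Z_t$ over $I$.

Call $\tau\in\{0,\dots,T\}$ *quiet* if all these blocks satisfy

$$|\bar Z_{I_{ij}(\tau)}-\bar Z_{I_0}|\le \frac{b_{ij}}{\sqrt{\ell_j}}+\frac{2q}T,\qquad b_{ij}^2=2\log(24i^2j^2/\alpha).$$

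The estimator is

$$\tilde\rho=T^{-1}\max\{\tau:\tau\text{ is quiet}\}. \tag{4}$$

## 4 Theory

**When uniform guarantees exist.** For comparison, we first record what happens for jumps and mixtures. The argument is a standard one (see Section 6).

**Proposition 4.1.** *Suppose $\dim\mathcal Y\ge d$, and fix any function $w:[0,1]\to[0,1]$, such as a step function. Consider independent $Y_{t,T}\sim(1-w(t/T))P_0+w(t/T)P_1$, where $P_0,P_1$ range over laws on $B$ with $W_1(P_0,P_1)\ge1/4$. The minimax risk of testing $H_0$ against this class is at least $1-T^22^{-d}$. In infinite dimension it equals one for every $T$.*

For movement along straight lines, the dividing line is no longer the dimension.

**Theorem 4.2.** *The following are equivalent.*

*(a) $\mathcal Y$ is superreflexive.*

*(b) $R_T(w,\Delta)\to0$ for every clock $w$ and every $\Delta$.*

*(c) There are estimators $\hat\rho_T$ such that $\sup_{\mathcal P_T(w,\Delta)}\mathbb E|\hat\rho_T-\rho^*|\to0$ for every clock $w$ and every $\Delta$.*

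*If $\mathcal Y$ is not superreflexive and $\Delta\le1/16$, then $R_T(w,\Delta)=1$ for every $T$ and every clock. In that case every estimator has worst-case expected error at least $1/8$ over the two linear ramps with $\rho^*\in\{1/4,1/2\}$.*

*Remark* 4.3. The lower bounds in Theorems 4.2, 4.4 and 4.5 use only pairs for which $(X,X+V)$ is an optimal coupling for every $W_p$. They therefore remain true if the change is known to follow a Wasserstein geodesic.

**Detection.** Rates require a quantitative form of superreflexivity.

**Assumption 1.** *The feature $f$ is as in Section 3 and satisfies (2).*

**Theorem 4.4.** *Suppose Assumption 1 holds, and let $w$ be a clock.*

*(1) Test (3) has level $\alpha$. Its power is at least $1-\alpha$ throughout $\mathcal P_T(w,\Delta)$ if $T\Delta^{2q}\ge C\log(2/\alpha)$, where $C=C(q,c_0,w)$.*

*(2) If $\mathcal Y$ contains $\ell_q^n$ uniformly and $\Delta\le1/8$, then $R_T(w,\Delta)\ge1-C(T\Delta^{2q})^{1/2}$, where $C=C(q)$.*

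**Localization.** The rate also depends on how quickly the clock starts.

**Assumption 2.** *For given $\beta>0$ and $A\ge1$, the clock satisfies $A^{-1}x^\beta\le w(\rho^*+x)\le Ax^\beta$ for $0\le x\le1-\rho^*$.*

Put $\gamma=2q\beta+1$ and $r_T=(T\Delta^{2q})^{-1/\gamma}$. The constants below depend only on $q,c_0,\beta,A$.

**Theorem 4.5.** *Suppose Assumption 1 holds, and let $\mathcal P$ be the union of $\mathcal P_T(w,\Delta)$ over clocks satisfying Assumption 2.*

*(1) Under every member of $\mathcal P$, with probability at least $1-\alpha$,*

$$|\tilde\rho-\rho^*|\le\begin{cases}Cr_T\,[\log(2/\alpha)]^{1/\gamma},&\text{if }\ell=\lceil Tr_T\rceil,\\ Cr_T\,[\log(\log_2(4T)/\alpha)]^{1/\gamma},&\text{if }\ell=1.\end{cases}$$

*(2) Suppose $\mathcal Y$ contains $\ell_q^n$ uniformly, $A\ge2\cdot4^\beta$, $\Delta\le4^{-\beta-3}$ and $T\Delta^{2q}\ge1$. Then every estimator satisfies*

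$$\sup_{\mathcal P}\mathbb P(|\hat\rho-\rho^*|\ge cr_T)\ge1/3.$$

*For $\beta=1$, this holds even when the clock is known to be a linear ramp.*

*Remark* 4.6. Thus $r_T$ is the minimax rate. The choice $\ell=1$ attains it up to a power of $\log\log T$ without knowledge of $\beta$, $A$ or $\Delta$. Knowing that the ramp is linear does not give a parametric rate. In a Hilbert space the signal after $\rho^*$ is then a parabola in time, and the change could have started at either of its two roots.

The kernel's signal strength, which earlier work assumes, now has a lower bound that follows from the model.

**Corollary 4.7.** *Under Assumptions 1 and 2, $\mathcal D(\rho^*+x)\ge c\Delta^{2q}x^{2q\beta+2}$ for $0\le x\le1-\rho^*$. In particular, if $\mathcal D(\rho^*+x)\sim mx^\kappa$ as $x\downarrow0$, then $\kappa\le2q\beta+2$.*

## 5 Examples

**Classical spaces.** In $\ell_p$ and $L_p$ with $1<p<\infty$, inequality (2) holds with the original norm and $q=\max(2,p)$. One may take $c_0=2^{-p}$ for $p\ge2$ and $c_0=(p-1)/4$ for $p\le2$ (see Ball et al., 1994). These spaces contain $\ell_q^n$ uniformly, by Dvoretzky's theorem when $q=2$. The upper and lower bounds therefore match.

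Table 1: Minimax orders for a linear ramp. All spaces are infinite-dimensional.

| Space | Sample size for detection | Localization error |
|---|---|---|
| Hilbert; $\ell_p$, $L_p$ with $1<p\le2$ | $\Delta^{-4}$ | $(T\Delta^4)^{-1/5}$ |
| $\ell_p$, $L_p$ with $2<p<\infty$ | $\Delta^{-2p}$ | $(T\Delta^{2p})^{-1/(2p+1)}$ |
| $\ell_1$, $L_1$, $C[0,1]$ | no finite size | does not tend to zero |

**Curved trajectories.** The upper bounds use only three facts: $f$ is $q$-Lipschitz with values in $[0,1]$, $M$ is convex, and $M(s)/2-M(s/2)\ge c_0(s\Delta)^q$. They therefore hold with $q=2$ for constant-speed geodesics in a unit ball of a CAT(0) space, taking $f$ to be the squared distance to the center.

They also hold for constant-speed $C^2$ curves $y(s)$ in the Hilbert unit ball with curvature at most $\theta<1$, because $(\|y\|^2)''\ge2(1-\theta)\|y'\|^2$. The restriction on $\theta$ is sharp. Choose independently one uniform point on each of $N$ mutually orthogonal unit circles, let $P_0$ be uniform on these points, and rotate each by a quarter turn. Then $W_1(P_0,P_1)=\sqrt2$. Yet the data can be coupled to equal an i.i.d. sample unless some circle is sampled twice, which has probability at most $T^2/(2N)$.

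## 6 Related Work

**Difference with earlier gradual CPD results.** The rates of Vogt and Dette (2015) and Nie and Nicolae (2021) assume a cusp of order $\kappa$ in $\mathcal D$. They are $T^{-1/\kappa}$ up to slowly growing factors. For our Hilbert kernel, a linear ramp and $\mathbb E\langle X,V\rangle=0$, this is $T^{-1/6}$, against the optimal $T^{-1/5}$. Bastian and Dette (2025) and Hušková et al. (2026) treat changes in a scalar mean. These guarantees are not uniform over changes of a given Wasserstein size.

**Displacement interpolation.** Convexity of $M$ is the displacement convexity of potential energy (see McCann, 1997). The quadratic second moment is also familiar from random coefficient regression (Hildreth and Houck, 1968). Cheng et al. (2021) use displacement interpolation to model gradual transitions between Gaussian states. Hur and Liang (2023) test a null distribution on the real line against a small displacement.

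**Wasserstein testing.** The curse of dimensionality is well known (Do Ba et al., 2011; Niles-Weed and Rigollet, 2022). Proposition 4.1 is a version of the usual collision argument, and we claim no novelty for it.

**Multiscale estimation.** Estimator (4) combines scale-dependent thresholds (Dümbgen and Spokoiny, 2001) with testing in a fixed order. Müller et al. (2025) use such an ordering to obtain iterated-logarithm factors under monotonicity.

**Geometry of Banach spaces.** Other probabilistic descriptions of superreflexivity involve martingales (Pisier, 1975), Markov chains (Mendel and Naor, 2013; OpenAI, 2026) or online regret (Sridharan and Tewari, 2010). The classical bounded trees give random segments whose midpoint and endpoints have nearly the same law. Our problem requires this at *every* intermediate time, which Lemma 3 provides. Its ingredients are Riesz products, Maurey's sampling argument, and a Ramsey-type averaging of James sequences in the spirit of Brunel and Sucheston (1975).

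## 7 Discussion

The observations made during a transition can reveal a change that its two endpoints conceal. Whether they always do is decided by the geometry of the sample space.

We have assumed bounded independent data, a stationary first quarter of the sample, and one clock for all trajectories. The tolerance in (1) is used in the lower bounds only for nonsuperreflexive spaces that do not contain $\ell_1^n$ uniformly. It is not needed for any entry of Table 1. We do not know whether Theorem 4.2 holds for all spaces with zero tolerance. We have also not determined the exact rates in superreflexive spaces where no single $q$ satisfies both hypotheses of Theorem 4.4.

# A Technical Proofs

**Known results.** We use $H^2/2\le\mathrm{TV}\le H$, and that $H^2$ is jointly convex, subadditive over products and contracted by Markov kernels. We also use the following.

- **(F1)** (Pisier, 1975.) A superreflexive space satisfies Assumption 1 for some $q\in[2,\infty)$ and $c_0>0$.
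- **(F2)** (James, 1964, 1972.) If $\mathcal Y$ is not superreflexive, then for each $N$ there are $x_1,\dots,x_N\in B$ such that, for every $k<N$, the convex hulls of $\{x_i:i\le k\}$ and $\{x_i:i>k\}$ are at distance at least $1/2$.
- **(F3)** (Pisier, 1973.) If $\mathcal Y$ does not contain $\ell_1^n$ uniformly, it has type $p$ for some $p>1$. Hence independent centered $\xi_k$ satisfy $\mathbb E\|\sum\xi_k\|\le C(\sum\mathbb E\|\xi_k\|^p)^{1/p}$.
- **(F4)** (Gravin et al., 2022, Lemma 2.4.) For all $m$ and $\varepsilon>0$, there are $N$ and random integers $1\le i_1<\dots<i_m\le N$ such that $\{i_k:k\in S\}$ and $\{i_k:k\in S'\}$ are within $\varepsilon$ in total variation whenever $|S|=|S'|$.

## A.1 Technical Lemmas

Say that a closed interval *carries signal $\mu$* if $M\circ w\ge\mu$ throughout it, or $M\circ w\le-\mu$ throughout it.

**Lemma 1.** *Under Assumption 1, every member of $\mathcal P_T(w,\Delta)$ satisfies the following.*

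*(1) $|\mathbb EZ_t-\mathbb Ef(X)-M(w(t/T))|\le q/T$.*

*(2) Let $\rho^*<u_1<u_2\le u_3<u_4\le1$ and $w(u_2)\le w(u_3)/2$. Then $[u_1,u_2]$ or $[u_3,u_4]$ carries signal $c_0(\Delta w(u_1))^q$. Such points exist in every right neighborhood of $\rho^*$.*

*(3) Under Assumption 2, there is $\lambda=\lambda(\beta,A)>0$ such that for each $x\in(0,1-\rho^*]$, some interval of length $\lambda x$ in $(\rho^*,\rho^*+x]$ carries signal $c\Delta^qx^{q\beta}$.*

For the lower bounds, a *template* for $(w,\Delta)$ is a family of random vectors $X,V,Y^1,\dots,Y^T$ in a finite-dimensional subspace of $\mathcal Y$ such that

$$X,\ X+V,\ Y^t\in\tfrac12B,\qquad \Delta\le\|V\|\le\tfrac14,\qquad\|Y^t-X-w(t/T)V\|\le1/T.$$

Its *data law* is the product of the laws of the $Y^t$. A template need not separate the laws of $X$ and $X+V$. The next lemma supplies that separation.

**Lemma 2.** *Let $\mathcal Y$ be infinite-dimensional, and let $Q,Q'$ be the data laws of templates for $(w,\Delta)$ and $(w',\Delta)$. For every test between $\mathcal P_T(w,\Delta)$ and $\mathcal P_T(w',\Delta)$, the two worst-case errors sum to at least $1-\mathrm{TV}(Q,Q')$. The same holds with $H_0$ in place of $\mathcal P_T(w',\Delta)$ if $Q'$ is the law of an i.i.d. sample in a finite-dimensional section of $\frac12B$.*

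**Lemma 3.** *Suppose $\mathcal Y$ is not superreflexive, and let $\varepsilon>0$. In some finite-dimensional subspace there are a law $Q_0$ on $\frac12B$ and random vectors $X,V,Y(s)$ such that, for all $s\in[0,1]$,*

$$X,\ X+V,\ Y(s)\in\tfrac12B,\quad\tfrac1{16}\le\|V\|\le\tfrac14,\quad\|Y(s)-X-sV\|\le\varepsilon,\quad\mathrm{TV}(Y(s),Q_0)\le\varepsilon.$$

**Lemma 4.** *Suppose $\mathcal Y$ contains $\ell_q^n$ uniformly. For each $\delta>0$ there are random vectors $X,U$ in a finite-dimensional subspace such that $\|X\|\le1/4$, $1/2\le\|U\|\le1$, the pairs $(X,U)$ and $(X,-U)$ have the same law, and*

$$H(X+sU,X+s'U)\le C(q)\,\delta^q\quad\text{for all }s,s'\in[-\delta,\delta].$$

## A.2 Proof of Proposition 4.1

We begin with an observation that is also used for Lemma 2. If $F$ is a finite-dimensional subspace of codimension at least $m$, there are $N=2^m$ *labels*

$$z_1,\dots,z_N\in\tfrac12B\quad\text{with}\quad\operatorname{dist}(z_i-z_j,F)\ge1/4\ \text{ for }i\ne j. \tag{5}$$

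To see this, take $G\supset F$ with $\dim(G/F)=m$. A maximal $1/4$-separated subset of the ball of radius $1/2$ in $G/F$ has at least $2^m$ points, by comparing volumes. These points lift to $\frac12B$.

Let $F$ be spanned by a unit vector $e$, and take $m=d-1$. Draw independent uniform signs $\sigma_i$. Let $P_0$ be uniform on the points $z_i+\sigma_ie/8$, and $P_1$ uniform on the points $z_i-\sigma_ie/8$. Their supports are at distance at least $1/4$.

The labels of the observations are i.i.d. uniform. Given that they are distinct, the observed signs are independent and uniform. Hence the data law, averaged over $\sigma$, is within $T^2/(2N)$ in total variation of an i.i.d. sample from the $2N$ points $z_i\pm e/8$. $\square$

## A.3 Proof of Theorem 4.4

**Upper bound.** Put $a=\sqrt{T\log(2/\alpha)/2}$ and $d_l=\mathbb E(S_l-lS_T/T)$. By Hoeffding's maximal inequality, $\max_l|S_l-\mathbb ES_l|\le a$ with probability at least $1-\alpha$. On this event, $|S_l-lS_T/T-d_l|\le2a$ for all $l$. Test (3) rejects when $\max_l|S_l-lS_T/T|>2a$. This proves the level, and proves the power claim if $\max_l|d_l|>4a$.

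Fix $u_1,\dots,u_4$ as in Lemma 1(2), depending only on $w$. Let $I$ consist of the indices $t$ with $t/T$ in the interval carrying the signal. Since $\Delta\le2$, the hypothesis with $C$ large forces $T$ to be large, so $|I|,|I_0|\ge cT$. By Lemma 1, the averages of $\mathbb EZ_t$ over $I$ and $I_0$ differ by at least $c\Delta^q-2q/T$.

The average of $\mathbb EZ_t$ over any $n$ consecutive indices is within $2\max_l|d_l|/n$ of the overall average. Thus $\max_l|d_l|\ge cT\Delta^q-C'$. This exceeds $4a$ when the constant $C$ in the hypothesis is large enough.

**Lower bound.** Apply Lemma 4 with $\delta=2\Delta$. Then $X$, $V=2\Delta U$ and $Y^t=X+w(t/T)V$ form a template for $(w,\Delta)$. Its data law is within $C\sqrt T\Delta^q$, in Hellinger distance, of an i.i.d. sample from the law of $X$. Apply Lemma 2. $\square$

## A.4 Proof of Theorem 4.5

**Underestimation.** Let $\tau^*=\lfloor T\rho^*\rfloor$. At each level, rank the blocks contained in $\{1,\dots,\tau^*\}$ backward and the remaining blocks forward, starting from one on each side. Let $E$ be the event that, for every block $I$ of rank $i$ and level $j$, the difference $\bar Z_I-\bar Z_{I_0}$ is within $b_{ij}/\sqrt{\ell_j}$ of its expectation.

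Since $|I_0|\ge\ell_j$, Hoeffding's inequality applied to each of the two averages gives

$$\mathbb P(E^c)\le2\sum_{i,j\ge1}4e^{-b_{ij}^2/2}=\alpha\pi^4/108<\alpha.$$

On $E$, Lemma 1(1) shows that $\tau^*$ is quiet. So $\tilde\rho\ge\rho^*-1/T$.

**Overestimation.** Let $x=\tau/T-\rho^*>0$. Suppose an interval $J\subset(\rho^*,\rho^*+x]$ carries signal $\mu$. We claim that $\tau$ is not quiet on $E$ if, for a suitable $C=C(q)$,

$$T|J|\ge4\ell\quad\text{and}\quad T|J|\mu^2\ge C\log\Big(\frac{x\log_2(Tx/\ell)}{\alpha|J|}\Big). \tag{6}$$

Choose $j$ with $T|J|/8<\ell_j\le T|J|/4$. Then $j\le\log_2(Tx/\ell)$, and some block $I$ of level $j$ has all its times in $J$. Its forward rank from $\tau^*$ and its backward rank from $\tau$ are both at most $(Tx+1)/\ell_j+1\le10x/|J|$.

Let $\bar b$ be the value of $b_{ij}$ at these upper bounds on $i$ and $j$. On $E$ we have

$$|\bar Z_I-\bar Z_{I_0}|\ge\mu-2q/T-\bar b/\sqrt{\ell_j}.$$

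So $\tau$ is not quiet once $\mu>2\bar b/\sqrt{\ell_j}+4q/T$. Because $\bar b\ge1$ and $1/T\le\ell_j^{-1/2}$, this follows from (6). The claim is proved. So far we have not used Assumption 2.

By Lemma 1(3), we may take $|J|=\lambda x$ and $\mu=c\Delta^qx^{q\beta}$. Then (6) follows from

$$Tx\ge4\ell/\lambda\quad\text{and}\quad(x/r_T)^\gamma\ge C\log\big(\log_2(Tx/\ell)/\alpha\big). \tag{7}$$

Since $\Delta\le2$, we have $Tr_T\ge4^{-q}$.

If $\ell=\lceil Tr_T\rceil$, then $Tr_T\le\ell\le(1+4^q)Tr_T$. Hence (7) holds for every $x\ge C'r_T[\log(2/\alpha)]^{1/\gamma}$.

If $\ell=1$, then $Tx/\ell\le T$. Hence (7) holds for every $x\ge C'r_T[\log(\log_2(4T)/\alpha)]^{1/\gamma}$.

Together with $1/T\le4^qr_T$, this proves part (1).

**Lower bound.** Let $h=c_1r_T$, with $c_1\le1/8$ to be chosen. Put $\rho_0=\lceil T/4\rceil/T$ and $\rho_1=\rho_0+h$. The hypotheses give $T\ge8$ and $r_T\le1$, so both times lie in $[1/4,1/2]$. Define

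$$a_1(u)=(u-\rho_1)_+^\beta,\qquad a_0(u)=\min\{(u-\rho_0)_+,h\}^\beta+a_1(u),\qquad w_i=a_i/a_i(1).$$

We have $(x/2)^\beta\le a_i(\rho_i+x)\le2x^\beta$, and therefore $4^{-\beta}\le a_i(1)\le2$. So $w_i$ is a clock with change point $\rho_i$ that satisfies Assumption 2. For $\beta=1$, both clocks are linear ramps.

Let $L=2\cdot4^\beta\Delta\le1/32$ and $\delta=Lh^\beta/2$, and take $X,U$ from Lemma 4. Put

$$s_0(u)=-\delta+La_0(u),\qquad s_1(u)=\delta+La_1(u).$$

Template $i$ has starting point $X+s_i(0)U$, velocity $La_i(1)U$ and observations $X+s_i(t/T)U$. Its velocity has norm in $[\Delta,2L]$, and $|s_i|\le1/4$. It is thus a template for $(w_i,\Delta)$.

For $u\le\rho_0$ we have $s_0(u)=-s_1(u)$, so the two laws agree by symmetry. For $u\ge\rho_1$ we have $s_0(u)=s_1(u)$. At most $Th$ observation times remain, and at each of them both $s_i(u)$ lie in $[-\delta,\delta]$. The two data laws therefore satisfy

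$$H^2\le CTh\delta^{2q}=C'c_1^\gamma\le1/16$$

for small $c_1$. Apply Lemma 2 to the test $\mathbb I(\hat\rho>\rho_0+h/2)$. It gives $\sup_{\mathcal P}\mathbb P(|\hat\rho-\rho^*|\ge h/2)\ge3/8$. $\square$

## A.5 Proof of Theorem 4.2

Suppose (a) holds. By (F1), Theorem 4.4(1) with $\alpha=1/T$ gives (b).

For (c), use $\tilde\rho$ with $\ell=1$ and $\alpha=1/T$. Fix $w$, $\Delta$ and $\varepsilon>0$. By Lemma 1(2), some $J\subset(\rho^*,\rho^*+\varepsilon)$ carries signal $\mu$, with $|J|$ and $\mu$ bounded below uniformly over $T$ and over $\mathcal P_T(w,\Delta)$. For large $T$, condition (6) then holds for all $\tau\ge T(\rho^*+\varepsilon)$. Hence $\mathbb E|\tilde\rho-\rho^*|\le\varepsilon+2/T$ throughout the class.

Now suppose (a) fails, so that $\mathcal Y$ is infinite-dimensional. Let $\Delta\le1/16$, and apply Lemma 3 with $\varepsilon\le1/T$. For every clock $w$, setting $Y^t=Y(w(t/T))$ gives a template whose data law is within $T\varepsilon$ of $Q_0^{\otimes T}$. Apply Lemma 2 and let $\varepsilon\to0$. This gives $R_T(w,\Delta)=1$. It also shows that the worst-case errors of any test between two clocks sum to at least one.

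Finally, take the two ramps in the statement, and the randomized test obtained by clipping $4\hat\rho-1$ to $[0,1]$. Its error under either class is at most $4\mathbb E|\hat\rho-\rho^*|$. This gives the bound $1/8$. Thus (b) and (c) both fail. $\square$

## A.6 Proof of Corollary 4.7

Let $u=\rho^*+x$ and $\Gamma(v)=\int_0^vM\circ w-(v/u)\int_0^uM\circ w$. Since $M\circ w$ vanishes on $[0,\rho^*]$, the interval $[a,b]$ of Lemma 1(3) satisfies

$$c\lambda\Delta^qx^{q\beta+1}\le\Big|\int_a^bM\circ w\Big|=\Big|\Gamma(b)-\Gamma(a)-\frac{b-a}{\rho^*}\Gamma(\rho^*)\Big|\le6\sqrt{\mathcal D(u)}.\qquad\square$$

## A.7 Proof of Lemma 1

Part (1) holds because $f$ is $q$-Lipschitz on $B$.

For (2), $M$ is convex with $M(0)=0$, so $g(s)=M(s)/s$ is nondecreasing. Also $\mathbb E\|V\|^q\ge(\mathbb E\|V\|)^q\ge\Delta^q$. Applying (2) to $X$ and $X+sV$ gives

$$g(s)-g(s/2)\ge2c_0\Delta^qs^{q-1}.$$

Take $s=w(u_3)$. If $g(s)\ge c_0\Delta^qs^{q-1}$, then $M(r)\ge c_0(\Delta s)^q$ for all $r\ge s$, and $[u_3,u_4]$ carries the signal. Otherwise $g(s/2)\le-c_0\Delta^qs^{q-1}$. Then $M(r)\le-c_0(\Delta w(u_1))^q$ for $w(u_1)\le r\le s/2$, and $[u_1,u_2]$ carries it. Suitable points exist because $w(u)>0$ for $u>\rho^*$ and $w(u)\to0$ as $u\downarrow\rho^*$.

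For (3), let $\lambda=\frac14(2A^2)^{-1/\beta}$, and place $u_1,\dots,u_4$ at distances $\lambda x,\ 2\lambda x,\ x/2,\ x$ from $\rho^*$. Assumption 2 gives $w(u_2)\le(x/2)^\beta/(2A)\le w(u_3)/2$ and $w(u_1)\ge(\lambda x)^\beta/A$. Apply part (2), shortening the interval if necessary. $\square$

## A.8 Proof of Lemma 2

Let $F$ be a finite-dimensional subspace containing all the vectors involved, and take $N$ labels as in (5). Draw independent copies $(X^i,V^i)$, $i\le N$, of the pair in the first template.

Given these copies, generate data independently over $t$ as follows. Draw $\nu_t$ uniformly from $\{1,\dots,N\}$, and set $X_t=z_{\nu_t}+X^{\nu_t}$ and $V_t=V^{\nu_t}$. Let $Y_{t,T}$ be $z_{\nu_t}$ plus a draw from the conditional law of $Y^t$ given $(X,V)=(X^{\nu_t},V^{\nu_t})$.

For almost every choice of the copies, (1) holds and all positions lie in $B$. Any coupling of the two endpoint laws sends mass at $z_i+X^i$ either to $z_i+X^i+V^i$, or over a distance of at least $1/4\ge\|V^i\|$. The given coupling is therefore optimal for every $W_p$, and

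$$W_1(P_0,P_1)=N^{-1}\sum_i\|V^i\|\ge\Delta.$$

So the law $\bar Q$ of the data, averaged over the copies, is a mixture of members of $\mathcal P_T(w,\Delta)$.

Let $Q^+$ be obtained from $Q$ by adding an independent uniform label to each observation. Conditional on any distinct values of $\nu_1,\dots,\nu_T$, the constructions of $\bar Q$ and $Q^+$ have the same law. Hence $\mathrm{TV}(\bar Q,Q^+)\le T^2/(2N)$.

Treat $Q'$ in the same way, with the same labels. In the i.i.d. case, set $\bar Q'=Q'^+$, which belongs to $H_0$. Adding labels is a Markov kernel, so

$$\mathrm{TV}(\bar Q,\bar Q')\le\mathrm{TV}(Q,Q')+T^2/N.$$

The worst-case errors of any test sum to at least $1-\mathrm{TV}(\bar Q,\bar Q')$. Let $N\to\infty$. $\square$

## A.9 Proof of Lemma 3

**When $\mathcal Y$ contains $\ell_1^n$ uniformly.** The space $L_1(\{-1,1\}^n)$, with uniform probability measure, is isometric to $\ell_1^{2^n}$. Let $\iota$ be its embedding in $\mathcal Y$. For $a\in[-1,1]^n$, define the function

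$$\Pi(a)(\omega)=\prod_{j\le n}(1+a_j\omega_j),\qquad\omega\in\{-1,1\}^n.$$

The map $\Pi$ is affine in each coordinate, and $\|\Pi(a)\|_1=\|\partial_j\Pi(a)\|_1=1$.

Choose $\nu$ uniformly from $\{1,\dots,n\}$. Given $\nu$, take independent coordinates with $a_\nu$ uniform on $[-1,0]$ and the others uniform on $[-1,1]$. Set

$$X=\tfrac14\iota\Pi(a),\qquad V=\tfrac14\iota\,\partial_\nu\Pi(a),\qquad Y(s)=X+sV=\tfrac14\iota\Pi(a+se_\nu).$$

Then $\|Y(s)\|\le1/4$ and $1/8\le\|V\|\le1/4$.

Relative to the uniform law on the cube, $a+se_\nu$ has density $y\mapsto n^{-1}\sum_j2\,\mathbb I(y_j\in[s-1,s])$. This density has variance $1/n$, so the total variation distance is at most $1/(2\sqrt n)$. Let $Q_0$ be the image of the uniform law under $\frac14\iota\Pi$, and take $n$ large.

**When $\mathcal Y$ does not contain $\ell_1^n$ uniformly.** Let $p>1$ be as in (F3), and let $n$ be large. Take $i_1<\dots<i_{2n}\le N$ from (F4) with error $\varepsilon/2$, and $x_1,\dots,x_N$ from (F2). Set

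$$X=\frac1{8n}\sum_{k\le n}x_{i_k},\qquad V=\frac1{8n}\sum_{k\le n}(x_{i_{n+k}}-x_{i_k}).$$

Both $X$ and $X+V$ lie in $\frac18B$, and (F2) gives $1/16\le\|V\|\le1/4$.

Let $\eta_1,\dots,\eta_n$ be i.i.d. Bernoulli$(s)$, independent of the indices, and put

$$Y'(s)=\frac1{8n}\sum_{k\le n}x_{i_{k+n\eta_k}}.$$

Given $\eta$, this is $(8n)^{-1}\sum_{k\in S}x_{i_k}$ for a fixed set $S$ of size $n$. By (F4), its law is within $\varepsilon/2$ of the law $Q_0$ of $X$.

Given the indices instead,

$$Y'(s)-X-sV=\frac1{8n}\sum_{k\le n}(\eta_k-s)(x_{i_{n+k}}-x_{i_k})$$

is a sum of independent centered vectors. By (F3), its expected norm is at most $Cn^{1/p-1}$. For $n$ large, uniformly in $s$, its norm exceeds $\varepsilon$ with probability at most $\varepsilon/2$. Define $Y(s)=X+sV$ on that event and $Y(s)=Y'(s)$ otherwise. $\square$

## A.10 Proof of Lemma 4

It suffices to construct, for $\delta\le1$, a pair in some $\ell_q^N$ with $\|X\|_q\le K=K(q)$, $\|U\|_q=1$, and the required symmetry and Hellinger bound. To deduce the lemma, use this construction with $4K\delta$ in place of $\delta$, and take $\iota X/(4K)$ and $\iota U$. If $4K\delta>1$, the bound is trivial, and we take $X=0$ and $U$ a unit vector with a random sign.

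We will hide one moving coordinate among a random number of fixed coordinates.

**The moving coordinate.** Let $G$ be standard normal with density $\varphi$, and let $\sigma$ be an independent uniform sign. The density of $G+\theta\sigma$ is

$$\varphi(x)e^{-\theta^2/2}\cosh(\theta x)=\sum_{k\ge0}\pi_k(\theta)\varphi_k(x),\qquad\varphi_k(x)=\frac{x^{2k}\varphi(x)}{(2k-1)!!}, \tag{8}$$

where $\pi_k(\theta)$ are the Poisson probabilities with mean $\theta^2/2$. Each $\varphi_k$ is a probability density under which $x^2$ is $\chi^2_{2k+1}$.

**The fixed coordinates.** Put $n=\lceil\delta^{-q}\rceil$, $n_k=\lfloor2^{-k}n\rfloor$ and $N=2n+1$. Let $\mathbf m=(m_k)_{k\ge0}$ have independent entries with

$$\mathbb P(m_k=i)=\frac2{n_k+2}\sin^2\frac{\pi(i+1)}{n_k+2},\qquad0\le i\le n_k.$$

The square roots of these probabilities form the unit leading eigenvector of the adjacency matrix of a path, with eigenvalue $2\cos(\pi/(n_k+2))$. Hence

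$$H^2(\mathbf m+e_k,\mathbf m)=2-2\cos\frac\pi{n_k+2}\le\frac{\pi^24^k}{n^2}. \tag{9}$$

For a random count vector $\mathbf m'$ with sum at most $N$, define a law $\Lambda(\mathbf m')$ on $\mathbb R^N$ as follows. Draw $m'_k$ independent entries from each $\varphi_k$, pad with zeros, and permute uniformly.

Construct $\xi\in\mathbb R^N$ in this way from $\mathbf m$, but include the additional independent entry $G$. There is room because $\sum_kn_k\le2n$. Let $\nu$ be the position of $G$, and set $U=\sigma e_\nu$, with $\sigma$ independent of everything else.

By (8), the law of $\xi+\theta U$ is $\sum_k\pi_k(\theta)\Lambda(\mathbf m+e_k)$. Convexity, data processing and (9) give, for $|\theta|\le1$,

$$H^2\big(\xi+\theta U,\Lambda(\mathbf m)\big)\le\frac{\pi^2}{n^2}\sum_k\pi_k(\theta)4^k\le\frac{\pi^2e^{3/2}}{n^2}. \tag{10}$$

**Truncation.** Realize the entries of type $k$ as the first $m_k$ of $n_k$ independent variables $\zeta_{k,i}\sim\varphi_k$. Then

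$$\|\xi\|_q^q\le S:=|G|^q+\sum_k\sum_{i\le n_k}|\zeta_{k,i}|^q.$$

We have $\mathbb E|\zeta_{k,i}|^{4q}\le C(k+1)^{2q}$ and $\sum_kn_k(k+1)^{2q}\le Cn$. By independence, $\mathbb ES\le Cn$ and $\mathbb E(S-\mathbb ES)^4\le Cn^2$. Thus $\mathbb P(S>\mathbb ES+n)\le C/n^2$.

Set $X=\delta\xi\,\mathbb I(S\le\mathbb ES+n)$. Since $n\delta^q\le2$, the norm $\|X\|_q$ is bounded by a constant depending only on $q$. The symmetry holds because $\sigma$ is independent of $(X,\nu)$. Truncation changes the law of $\delta\xi+sU$ by at most $C/n^2$ in total variation, and so by at most $C/n$ in Hellinger distance. With $\theta=s/\delta$ and $\theta=s'/\delta$ in (10), the triangle inequality gives

$$H(X+sU,X+s'U)\le C/n\le C\delta^q.\qquad\square$$
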